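# Two Points Suffice: Optimal Quantum Estimation of Matrix Functions and a Dimension-Free Jackson Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (2025) bounded the approximate degree of $x^n$ by comparing two bounds for one quantum estimation problem: an upper bound from polynomial approximation, and a lower bound from distinguishing two nearby inputs. We show that the second kind of bound is tight for *every* matrix function. Let $F$ be any function of one or several black-box matrices that respects direct sums and changes of basis, and let $\omega_F$ be its modulus of continuity in operator norm. The least error with which $T$ queries estimate an expectation value of $F$, with failure probability $\eta$, is
$$\Theta\big(\omega_F(\ln(1/\eta)/T)\big),$$
with universal constants. For a function of one Hermitian matrix, the same formula governs the normalized trace, and it is attained with polynomially many gates.

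We also reverse the link from distinguishability to approximation. Every such $F$ is within $\frac12\omega_F(\pi/(d+1))$ of a noncommutative polynomial of degree $d$, whatever the number of variables, and the constant $\frac12$ is optimal.

As consequences, the normalized trace norm has query complexity $\Theta(\varepsilon^{-1}\log\log\varepsilon^{-1})$, and the multivariate trace $\operatorname{tr}(\rho_1\cdots\rho_q)$ has query complexity $\Theta(\sqrt q/\varepsilon)$.

## 1 Introduction

For $f\colon[-1,1]\to\mathbb R$, let $E_d(f)$ be the least uniform error of a polynomial of degree at most $d$. The approximate degree $\widetilde{\deg}_\varepsilon(f)$ is the least $d$ with $E_d(f)\le\varepsilon$. The classical theorems of Jackson and Bernstein tie the decay of $E_d(f)$ to the modulus of continuity of $f$ (cf. [Tim63]).

Approximate degree also controls quantum algorithms. Suppose that $|f|\le1$ and that a Hermitian matrix $A$ is given as a block of a unitary. Quantum singular value transformation [GSLW19] and amplitude estimation [BHMT02] then estimate $\langle\psi|f(A)|\psi\rangle$ to error $O(\varepsilon)$ with $O(\widetilde{\deg}_\varepsilon(f)/\varepsilon)$ queries.

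Wang [Wan25] used this bound backwards. Estimating $\operatorname{tr}(\rho^q)$ takes $\Omega(\sqrt q/\varepsilon)$ queries, because two particular states are hard to tell apart. Hence $x^{q-1}$ has approximate degree $\Omega(\sqrt q)$. For monomials, this *two-point bound* meets the degree bound up to a logarithmic factor. Two questions follow.

1. For a general function, which of the two bounds describes the true complexity?
2. Does the link give new theorems in approximation theory? This question is raised in [Wan25].

We answer both.

### 1.1 The two-point bound is always tight

An oracle is a unitary $O$ on $\mathcal K\otimes\mathcal H$. The register $\mathcal K$ is fixed, and $\mathcal H$ has any finite dimension. A *free function* assigns to each admissible oracle an operator $F(O)$ on $\mathcal H$, compatibly with direct sums and with changes of basis in $\mathcal H$ (Definition 3.1). Examples are $f(A)$ under any promise on the spectrum of $A$, and any polynomial or rational expression in several block-encoded matrices. Define
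$$\omega_F(\delta)=\sup\{\|F(O)-F(O')\| : \|O-O'\|\le\delta\}.$$

Let $\operatorname{err}_F(T,\eta)$ be the least worst-case error with which $T$ queries estimate $\langle\psi|F(O)|\psi\rangle$, with failure probability at most $\eta$.

**Theorem 1.1 (Main theorem).** *There are universal constants $c,C>0$ such that, for every bounded Hermitian free function $F$, every integer $T\ge1$ and every $\eta\in(0,1/3]$,*
$$c\,\omega_F\!\left(\frac{\ln(1/\eta)}{T}\right)\le \operatorname{err}_F(T,\eta)\le C\,\omega_F\!\left(\frac{\ln(1/\eta)}{T}\right).$$

Thus any dimension-free perturbation bound for $F$ yields a quantum estimator, and a sharp perturbation bound yields an optimal one. No smoothness is assumed and no logarithm is lost.

*Proof sketch.* The adversary bound is tight for decision problems, but it involves a matrix $\Gamma$ indexed by many inputs. We take the direct sum of these inputs and conjugate it by a unitary generated by $\Gamma$. This collapses the adversary matrix to a single pair of nearby admissible oracles. Estimation then reduces to a binary search whose costs form a geometric series. ∎

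For one Hermitian matrix, the modulus is a classical object of operator theory [AP10, AP11]. For bounded $f\colon[-1,1]\to\mathbb R$, put
$$\Omega_f(\delta)=\sup\{\|f(\operatorname{Re}U)-f(\operatorname{Re}U')\| : U,U'\text{ unitary matrices},\ \|U-U'\|\le\delta\},$$
where $\operatorname{Re}U=(U+U^\dagger)/2$.

**Theorem 1.2 (One Hermitian matrix).** *Given a block-encoding of a Hermitian $N\times N$ matrix $A$, the optimal $T$-query error, in the worst case over $N$, is $\Theta(\Omega_f(\ln(1/\eta)/T))$ for each of*
$$\langle0|f(A)|0\rangle\qquad\text{and}\qquad \tfrac1N\operatorname{tr}f(A).$$
*For $\eta=1/3$ and an $m$-qubit block-encoding, this is attained with $m\cdot\operatorname{poly}(T)$ two-qubit gates.*

### 1.2 From information theory to approximation theory, and back

Let $E_d(F)$ be the least error, uniformly over admissible oracles, of a noncommutative polynomial of degree at most $d$ in the blocks of $O$ and their adjoints. The argument of [Wan25] turns a pair of nearby inputs into a degree lower bound. The next theorem shows that every degree lower bound produces such a pair.

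**Theorem 1.3 (Dimension-free Jackson theorem).** *For every bounded free function $F$ and every $d\ge0$,*
$$E_d(F)\le\frac12\,\omega_F\!\left(\frac{\pi}{d+1}\right).$$
*The constant $\frac12$ is optimal for every $d$. The inequality also holds for free classes of contractions in place of unitaries.*

The number of variables does not appear. No such statement holds for the scalar modulus of continuity. The function $\operatorname{sgn}(x_1\cdots x_m)\min_i|x_i|$ is $1$-Lipschitz in the maximum norm on $[-1,1]^m$. It equals parity on the vertices, so its best error is $1$ for all $d<m$.

With an inverse theorem, we obtain the general relation between approximation and estimation.

**Corollary 1.4.** *Let $F$ be a bounded Hermitian free function on all $m$-tuples of unitaries. Then, with constants independent of $m$,*
$$c\,E_T(F)\le\operatorname{err}_F(T,1/3)\le\frac CT\sum_{d=0}^{T-1}E_d(F).$$
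*The same holds for both problems of Theorem 1.2, with $E_d(f)$ in place of $E_d(F)$.*

The right-hand side recovers the bound $O(\widetilde{\deg}_\varepsilon(f)/\varepsilon)$, and is often much smaller.

### 1.3 Optimal estimators

**Corollary 1.5.** *For sufficiently small $\varepsilon$ and $\eta=1/3$, both problems of Theorem 1.2 have the following query complexities. The exponent $p$ is fixed, while the last row is uniform in $n$.*

| $f(x)$ | $E_d(f)$ | Queries |
|---|---|---|
| $\lvert x\rvert^p$, $0<p<1$ | $\Theta(d^{-p})$ | $\Theta(\varepsilon^{-1/p})$ |
| $x\ln\lvert x\rvert$ | $\Theta(1/d)$ | $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ |
| $\lvert x\rvert$ | $\Theta(1/d)$ | $\Theta(\varepsilon^{-1}\log\log\varepsilon^{-1})$ |
| $\lvert x\rvert^p$, $p>1$ | $O(d^{-p})$ | $\Theta(\varepsilon^{-1})$ |
| $x^n$ | $\le 2e^{-d^2/2n}$ | $\Theta(\sqrt n/\varepsilon)$ |

The second and third rows show that the order of the approximate degree does not determine the complexity. Neither does the scalar modulus of continuity, which has the same order for $|x|$ and $x$.

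The next two corollaries concern purified query access, the model of [Wan25].

**Corollary 1.6 (Multivariate traces).** *Let $\mathcal O_t$ prepare a purification of $\rho_t$, for $t=1,\dots,q$ and $q\ge2$. For $\varepsilon$ below a universal constant, estimating $\operatorname{tr}(\rho_1\cdots\rho_q)$ to error $\varepsilon$ takes $\Theta(\sqrt q/\varepsilon)$ queries to $\sum_t|t\rangle\langle t|\otimes\mathcal O_t$.*

The Shift test [EAO+02] with amplitude estimation uses $O(q/\varepsilon)$ queries. For equal states, Corollary 1.6 removes the logarithmic factor in [Wan25].

**Corollary 1.7 (Convex hypotheses).** *Let $K_0,K_1$ be nonempty convex sets of $N$-dimensional states at Bures distance*
$$b=\inf_{\rho\in K_0,\,\sigma\in K_1}\sqrt{2-2\operatorname{tr}|\sqrt\rho\sqrt\sigma|}>0.$$
*Deciding whether a state lies in $K_0$ or in $K_1$ takes $\Theta(1/b)$ purified queries.*

The case of two single distributions is the theorem of Belovs [Bel19] on which [Wan25] relies.

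### 1.4 Related work

**Two-point methods in statistics.** Testing between convex sets of distributions is governed by their closest pair [LeC73, Bir83]. Donoho and Liu [DL91] showed that the minimax risk of a linear functional is its Hellinger modulus of continuity. Theorem 1.1 is a quantum query analogue, and our binary search follows theirs.

**The adversary bound.** We use its tightness [HLS07, Rei11, LMR+11], in the form for unitary oracles due to Belovs [Bel15], and the transducers of [BJY24]. Laneve [Lan25] related the adversary bound to quantum signal processing. The new step here is the collapse of an adversary matrix to two points.

**Operator moduli of continuity.** This theory is due largely to Aleksandrov and Peller [AP10, AP11]. The rotation in Lemma 3.2, the commutator estimate in Appendix B, and the use of an operator Bernstein inequality in Section 6.2 adapt their methods.

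**Polynomial approximation.** Drucker and de Wolf [DdW11] proved the classical Jackson theorem with quantum counting. Our proof of Theorem 1.3 uses a filtration in the spirit of Arveson's distance formula [Arv75]. It also resembles the passage from dual polynomials to tridiagonal matrices in [MS24].

### 1.5 Discussion

Our characterization is a worst case over the dimension. Evaluating $\omega_F$ can be hard: for commuting reflections, it amounts to evaluating the adversary bound. The gain is that perturbation theory has already evaluated it for many natural matrix functions. We leave three questions open.

- Is there a similar formula for nonlinear functionals under purified access? The constraint $\operatorname{tr}\rho=1$ is not preserved by direct sums, so for entropies Theorem 1.1 gives upper bounds only.
- What is the right formula in a fixed dimension?
- When can the estimator for several matrices be made gate-efficient?

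## 2 Review of Matrix Function Estimation

**General functions.** Lower bounds from pairs of scalars appear in [GSLW19, Theorem 73] and [Eig26], for the task of implementing $f(A)$. For sparse matrices, Montanaro and Shao [MS24] showed that an entry of $f(A)$ needs $\Omega(\widetilde{\deg}_\varepsilon(f))$ queries, against an upper bound of about $\widetilde{\deg}_\varepsilon(f)/\varepsilon$. We know of no earlier constant-factor characterization for all $f$ and all $\varepsilon$.

**Entropies.** Multilevel estimators improve on a single polynomial for distributions [CGL+26] and for states [HLZ+26], with polylogarithmic overheads. For example, [HLZ+26] estimates the Tsallis entropy of order $1<q<2$ with $\widetilde O(\varepsilon^{-1/(q-1)})$ queries. Section 7 removes these logarithms. Lower bounds containing the factor $\ln(1/\eta)$ are known for particular problems [MdW23, LW26]. Lemma 5.1 uses a related argument.

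**Products.** Ordered products of $n$ positive contractions can be fast-forwarded with $O(\sqrt{n\log(1/\varepsilon)})$ queries to suitable reflections [FQSP26]. A precursor for Boolean oracles is [LL16]. Corollary 1.6 is an optimal estimation counterpart under purified access.

## 3 Preliminaries

### 3.1 Query model

All spaces are finite-dimensional. A query applies $O$, $O^\dagger$, or a controlled version of either. We use the hybrid bound [BBBV97]: if $\|O-O'\|\le\delta$, then the outputs of a $T$-query algorithm on $O$ and $O'$ are within total variation distance $T\delta$.

If $O$ acts on $\mathcal K\otimes\mathcal H$ and $O'$ on $\mathcal K\otimes\mathcal H'$, then $O\oplus O'$ acts on $\mathcal K\otimes(\mathcal H\oplus\mathcal H')$. For a unitary $W\colon\mathcal H\to\mathcal H'$, write $O^W=(I\otimes W)O(I\otimes W)^\dagger$.

**Definition 3.1.** A class $\mathcal C$ of oracles is *free* if it is closed under direct sums and under $O\mapsto O^W$. A *free function* on $\mathcal C$ assigns to each $O$ an operator $F(O)$ on $\mathcal H$ such that
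$$F(O\oplus O')=F(O)\oplus F(O'),\qquad F(O^W)=WF(O)W^\dagger .$$
It is *bounded* if $\sup_O\|F(O)\|<\infty$, and *Hermitian* if every $F(O)$ is Hermitian.

The supremum defining $\omega_F$ is over pairs in $\mathcal C$ that act on the same space. The error $\operatorname{err}_F(T,\eta)$ is the infimum of all $\varepsilon$ with the following property. For every $\mathcal H$ and every known unit vector $\psi\in\mathcal H$, some $T$-query algorithm is $\varepsilon$-accurate with probability at least $1-\eta$ on every $O\in\mathcal C$ acting on $\mathcal K\otimes\mathcal H$.

A tuple of unitaries is the oracle $\sum_t|t\rangle\langle t|\otimes U_t$. A *block-encoding* of $A$ is an oracle with $\langle0|_{\mathcal K}O|0\rangle_{\mathcal K}=A$, where $\mathcal K$ consists of at least one qubit. If the input state is prepared by an unknown unitary $V$, add $V$ to the tuple and use $V^\dagger FV$.

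### 3.2 Rotating between two oracles

Let $O,O'\in\mathcal C$ act on the same space. Identify $\mathcal H\oplus\mathcal H$ with $\mathbb C^2\otimes\mathcal H$, and conjugate $O\oplus O'$ by a real rotation of $\mathbb C^2$. With the Pauli matrices $X,Z$, this gives oracles $O_\theta\in\mathcal C$ satisfying
$$O_\theta=I\otimes\frac{O+O'}2+Z_\theta\otimes\frac{O-O'}2,\qquad Z_\theta=\cos(2\theta)Z-\sin(2\theta)X, \tag{1}$$
$$F(O_\theta)=I\otimes\frac{F(O)+F(O')}2+Z_\theta\otimes\frac{F(O)-F(O')}2 . \tag{2}$$

**Lemma 3.2.** *The function $\omega_F$ is nondecreasing, and $\omega_F(\lambda\delta)\le\lambda\,\omega_F(\delta)$ for all $\lambda\ge1$.*

*Proof.* Monotonicity is clear. Let $\|O-O'\|\le\lambda\delta$ and $\sin\theta=1/\lambda$, so that $\|Z_\theta-Z_0\|=2/\lambda$. By (1), $\|O_\theta-O_0\|\le\delta$. By (2), $\|F(O_\theta)-F(O_0)\|=\|F(O)-F(O')\|/\lambda$. ∎

### 3.3 Quantum algorithmic tools

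**Lemma 3.3 (Catalysts [BJY24]).** *Let $S$ be a unitary on $\mathcal P\oplus\mathcal M$. For each $n$, there is a circuit that calls $S$ exactly $n$ times and is otherwise independent of $S$, with the following property. Whenever $S(\xi\oplus c)=\xi'\oplus c$, the circuit maps $\xi$ to within $2\|c\|/\sqrt n$ of $\xi'$.*

*Proof.* Work in $(\mathbb C^n\otimes\mathcal P)\oplus\mathcal M$. Spread $\xi$ uniformly over the $n$ copies of $\mathcal P$. Apply $S$ to each copy in turn together with $\mathcal M$, and then undo the spreading. If $\mathcal M$ initially held $c/\sqrt n$, the output would be exactly $\xi'\oplus c/\sqrt n$. Omitting this vector at both ends costs $2\|c\|/\sqrt n$. ∎

Let $\{O_x\}_{x\in\mathcal X}$ and $\{O_y\}_{y\in\mathcal Y}$ be finite families of unitaries on one space. For $\Gamma\in\mathbb C^{\mathcal X\times\mathcal Y}$, let $\Gamma\circ\Delta$ be the block matrix with blocks $\Gamma_{xy}(O_x-O_y)$.

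**Lemma 3.4 (Tightness of the adversary bound [Rei11, Bel15]).** *Suppose that $\|\Gamma\|\le L\|\Gamma\circ\Delta\|$ for every $\Gamma$. Then $O(1+L)$ queries distinguish the two families with error probability at most $1/4$.*

Appendix A gives a proof for completeness.

## 4 Meta-Algorithm

### 4.1 Testing convex hypotheses

Let $F_1,\dots,F_k$ be Hermitian free functions on $\mathcal C$, and put
$$\mu(O,\psi)=\big(\langle\psi|F_j(O)|\psi\rangle\big)_{j\le k}\in\mathbb R^k.$$
For convex sets $K_0,K_1\subseteq\mathbb R^k$, define
$$\delta^*=\inf\{\|O-O'\| : \mu(O,\psi)\in K_0,\ \mu(O',\psi)\in K_1\}.$$
The infimum ranges over all $\mathcal H$, all unit vectors $\psi$ and all $O,O'\in\mathcal C$.

**Theorem 4.1.** *If $0<\delta^*<\infty$, deciding whether $\mu(O,\psi)$ lies in $K_0$ or in $K_1$ has worst-case bounded-error query complexity $\Theta(1/\delta^*)$. If $\delta^*=\infty$, no query is needed.*

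*Proof.* The lower bound is the hybrid bound. For the upper bound, fix $\mathcal H$ and $\psi$. If one hypothesis is empty there is nothing to do. Otherwise $\delta^*\le2$.

First take finite families $\{O_x\}$ and $\{O_y\}$ that satisfy the hypotheses $K_0$ and $K_1$, respectively. Let $\|\Gamma\|=1$, and choose unit vectors $u,v$ with $\Gamma v=u$ and $\Gamma^\dagger u=v$. On $\mathbb C^{\mathcal X}\oplus\mathbb C^{\mathcal Y}$, put
$$G=\begin{pmatrix}0&\Gamma\\-\Gamma^\dagger&0\end{pmatrix},\qquad W=e^{\pi G/2}.$$
The matrix $G$ is anti-Hermitian, with $Gv=u$ and $Gu=-v$. Hence $W$ is unitary and $Wv=u$.

Let $\mathbf O=\bigoplus_{z\in\mathcal X\sqcup\mathcal Y}O_z$. Regard $G$ and $W$ as acting on the index $z$. Both $\mathbf O$ and $\mathbf O^W$ belong to $\mathcal C$. By convexity,
$$\mu(\mathbf O,u\otimes\psi)=\sum_x|u_x|^2\mu(O_x,\psi)\in K_0,$$
$$\mu(\mathbf O^W,u\otimes\psi)=\mu(\mathbf O,v\otimes\psi)=\sum_y|v_y|^2\mu(O_y,\psi)\in K_1.$$
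Therefore
$$\delta^*\le\|\mathbf O^W-\mathbf O\|\le\frac\pi2\,\|[G,\mathbf O]\|,$$
where the last step integrates the derivative of $e^{tG}\mathbf Oe^{-tG}$.

The commutator $[G,\mathbf O]$ has two off-diagonal blocks. One is $-\Gamma\circ\Delta$. The adjoint of the other has entries
$$-\Gamma_{xy}(O_x^\dagger-O_y^\dagger)=O_x^\dagger\,\Gamma_{xy}(O_x-O_y)\,O_y^\dagger,$$
so it has the same norm. Thus $\|[G,\mathbf O]\|=\|\Gamma\circ\Delta\|$, and Lemma 3.4 applies with $L=\pi/(2\delta^*)$. It gives error probability $1/4$ with $T_0=O(1/\delta^*)$ queries, where $T_0$ does not depend on the finite families.

Finally, choose the families to be $1/(12T_0)$-nets inside the two sets of promised oracles. Finite nets exist because the unitary group is compact. By the hybrid bound, the same algorithm errs with probability at most $1/3$ on every promised oracle. ∎

### 4.2 Description of the estimator

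Fix $\delta\in(0,2]$ and put $w=\omega_F(\delta)$. For fixed $\mathcal H$ and $\psi$, all possible values of $\phi=\langle\psi|F(O)|\psi\rangle$ lie in a known interval of length $\omega_F(2)$. If $w=0$, this length is $0$ by Lemma 3.2, so assume $w>0$. Write $\lambda_j=(3/2)^j$.

**Step 1.** Choose $J\ge0$ and an interval of length $6\lambda_Jw$ containing all possible values.

**Step 2.** For $j=J,\dots,1$, let the current interval be $[a,a+6\lambda_jw]$. Use Theorem 4.1 to test
$$\phi\le a+2\lambda_jw\qquad\text{against}\qquad\phi\ge a+4\lambda_jw,$$
taking a majority vote to reduce the error probability to $\eta2^{-j}$. Discard the upper third of the interval on the first answer, and the lower third on the second.

**Step 3.** Return the midpoint of the final interval.

### 4.3 Correctness

**Lemma 4.2.** *The estimator has error at most $3\omega_F(\delta)$ with probability at least $1-\eta$. It uses $O(\ln(1/\eta)/\delta)$ queries.*

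*Proof.* If $\phi$ lies in the middle third, either answer keeps it in the interval. Otherwise a correct answer keeps it there. The failure probabilities sum to at most $\eta$. Stage $j$ leaves an interval of length $6\lambda_{j-1}w$, so the final length is $6w$.

By Lemma 3.2, two oracles within distance $\lambda_j\delta$ have values within $\lambda_jw$. This is less than the gap $2\lambda_jw$, so the test at stage $j$ has $\delta^*\ge\lambda_j\delta$. The total cost is
$$\sum_{j\ge1}O\!\left(\frac{j+\ln(1/\eta)}{\lambda_j\delta}\right)=O\!\left(\frac{\ln(1/\eta)}\delta\right).\qquad∎$$

## 5 Quantum Query Complexity of Estimation

### 5.1 Upper bounds

Apply Lemma 4.2 with $\delta=C_0\ln(1/\eta)/T$, where $C_0\ge1$ is a large enough universal constant. If this $\delta$ exceeds $2$, error $\omega_F(2)$ needs no queries. In both cases, Lemma 3.2 gives the upper bound of Theorem 1.1.

### 5.2 Lower bounds

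**Lemma 5.1.** *Let $O_\theta=M+e^{2i\theta}B_++e^{-2i\theta}B_-$ be unitary for real $\theta$, with $\|B_\pm\|\le\delta/2$. Let $\eta\le2/5$. Suppose that a $T$-query algorithm accepts with probability at most $\eta$ for $|\theta|\le\pi/6$, and at least $1-\eta$ at $\theta=\pi/2$. Then $T\delta\ge c_0\ln(1/\eta)$ for a universal $c_0>0$.*

*Proof.* Since $\|O_{\pi/2}-O_0\|\le2\delta$, the hybrid bound gives $10T\delta\ge1$.

After deferring measurements, the acceptance probability $P(\theta)$ is a matrix element of a product. This product has $2T$ oracle factors, and its other factors are fixed contractions. Each oracle factor is a trigonometric polynomial in $\theta$. At $\theta+is$ with $|s|\le1$, its continuation has norm at most $1+\delta\sinh(2|s|)\le e^{4\delta}$. Hence $|P|\le e^{8T\delta}$ on the strip $|s|\le1$.

Remove the segment $[-\pi/6,\pi/6]$ from the strip. Let $\alpha>0$ be the harmonic measure of this segment seen from $\pi/2$, which is a universal constant. The two-constants theorem (cf. [Ran95]) gives
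$$3/5\le P(\pi/2)\le\eta^\alpha e^{8T\delta}.$$
Together with $10T\delta\ge1>\ln(5/3)$, this yields $18T\delta\ge\alpha\ln(1/\eta)$. ∎

*Proof of the lower bound in Theorem 1.1.* Put $\delta=c_0\ln(1/\eta)/(4T)$, and assume $\omega_F(\delta)>0$. Since $F$ is Hermitian, there are $O,O'$ within distance $\delta$ and a unit vector $\psi$ with
$$g:=\langle\psi|F(O')-F(O)|\psi\rangle\ge\omega_F(\delta)/2 .$$

The family (1) has the form required by Lemma 5.1, with
$$B_\pm=\frac{Z\pm iX}2\otimes\frac{O-O'}2.$$
By (2), the value of $F(O_\theta)$ in the state $|0\rangle\psi$ is $\phi+g\sin^2\theta$, where $\phi=\langle\psi|F(O)|\psi\rangle$.

Suppose that a $T$-query estimator had error at most $g/8$. Accepting when its output exceeds $\phi+g/2$ would contradict Lemma 5.1. Thus $\operatorname{err}_F(T,\eta)\ge\omega_F(\delta)/16$, and Lemma 3.2 completes the proof. ∎

### 5.3 One Hermitian matrix

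**Lemma 5.2.** *On the free class of block-encodings of Hermitian matrices, the modulus of $O\mapsto f(A)$ equals $\Omega_f$.*

*Proof.* Let $\mathsf H$ be the Hadamard gate. For a unitary $U$, the oracle
$$(\mathsf H\otimes I)(U\oplus U^\dagger)(\mathsf H\otimes I) \tag{3}$$
block-encodes $\operatorname{Re}U$, and this construction preserves distances. So the modulus is at least $\Omega_f$.

Conversely, given a block-encoding $O$, form the walk operator of [LC19]:
$$R=\begin{pmatrix}0&O\\O^\dagger&0\end{pmatrix},\qquad \Pi=|+\rangle\langle+|\otimes|0\rangle\langle0|_{\mathcal K}\otimes I,\qquad U=(2\Pi-I)R. \tag{4}$$
Then $\operatorname{Re}U=\Pi R\Pi-(I-\Pi)R(I-\Pi)$, and its first block is $A$. So $f(A)$ is a corner of $f(\operatorname{Re}U)$. The map $O\mapsto U$ also preserves distances. ∎

*Proof of Theorem 1.2.* The claim for $\langle0|f(A)|0\rangle$ follows from Theorem 1.1 and Lemma 5.2. The normalized trace is the expectation of $f(A)\otimes I$ in a maximally entangled state, which gives its upper bound. The gate bound is proved in Appendix B.

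It remains to prove the lower bound for the trace. Let $h(z)=f(\operatorname{Re}z)$, and take $\delta$ as in Section 5.2. Choose unitaries $U,U'$ within distance $\delta$ and a unit vector $\psi$ with
$$g=\langle\psi|h(U')-h(U)|\psi\rangle\ge\Omega_f(\delta)/2.$$
Form $U_\theta$ as in (1). Let $p_\theta$ be its spectral measure in the state $\xi=|0\rangle\psi$. Then $\int h\,dp_\theta=\phi+g\sin^2\theta$, where $\phi=\langle\psi|h(U)|\psi\rangle$.

Draw $z_1,\dots,z_N$ independently from $p_\theta$. Put $D=\operatorname{diag}(z_1,\dots,z_N)$, and block-encode $A=\operatorname{Re}D$ by (3). For large $N$, uniformly in $\theta$, the number $\frac1N\operatorname{tr}f(A)$ is within $g/16$ of its mean except with probability $\eta/5$.

Running an algorithm on this random oracle is equivalent to the following experiment. Add $N$ registers in the state $\xi$, and replace $D$ by
$$\mathbf D_\theta=\sum_j|j\rangle\langle j|\otimes U_\theta^{(j)},$$
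where $U_\theta^{(j)}$ acts on the $j$th new register. Indeed, these operators commute and nothing else acts on the new registers. So we may measure the registers in an eigenbasis of $U_\theta$ at the start.

The operator $\mathbf D_\theta$ is block-diagonal in $j$. Hence it and its block-encoding (3) have the form in Lemma 5.1, with the same $\delta$. An estimator with error $g/16$ would give a test with error probability $6\eta/5\le2/5$. Since $\ln(5/(6\eta))\ge\frac12\ln(1/\eta)$, this contradicts Lemma 5.1. Lemma 3.2 completes the proof. ∎

## 6 Polynomial Approximation

Write $O_{ab}=\langle a|_{\mathcal K}O|b\rangle_{\mathcal K}$. Let $\mathcal P_d$ be the finite-dimensional space of complex noncommutative polynomials of degree at most $d$ in the $O_{ab}$ and $O_{ab}^\dagger$. Then
$$E_d(F)=\inf_{p\in\mathcal P_d}\ \sup_{O\in\mathcal C}\|F(O)-p(O)\|.$$

### 6.1 The direct theorem

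*Proof of Theorem 1.3.* We use only that the oracles are contractions.

**Step 1: Reduce to one oracle.** Put
$$e=\sup_{O\in\mathcal C}\min_{p\in\mathcal P_d}\|F(O)-p(O)\|.$$
We claim that $E_d(F)\le e$. Work modulo the polynomials that vanish on all of $\mathcal C$. By finite dimensionality and closure under direct sums, some $O_0\in\mathcal C$ annihilates no nonzero polynomial in this quotient.

The sets $\{p:\|F(O)-p(O)\|\le e\}$ are closed, and the one for $O_0$ is compact. Any finitely many of them intersect, as we see by taking a direct sum. Hence all of them intersect, which proves the claim.

**Step 2: Take a dual certificate.** Fix $O$, and let $e_O=\min_p\|F(O)-p(O)\|>0$. By Hahn–Banach, a functional of norm one on matrices vanishes on every $p(O)$ and equals $e_O$ at $F(O)$. By the singular value decomposition, it has the form $B\mapsto\langle u,(B\otimes I)v\rangle$ for unit vectors $u,v$. Since $O\otimes I$ is a direct sum of copies of $O$, we may rename it $O$. Thus
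$$\langle u,F(O)v\rangle=e_O,\qquad\langle u,p(O)v\rangle=0\quad(p\in\mathcal P_d).$$

**Step 3: Turn the certificate into two nearby oracles.** Let $\Pi_k$ be the projector onto $\mathcal H_k=\{p(O)v:p\in\mathcal P_k\}$, and put
$$\mathsf N=\sum_{k=0}^d(I-\Pi_k).$$
The spaces $\mathcal H_k$ increase with $k$. So $\mathsf N$ has integer eigenvalues, $\mathsf Nv=0$, and $\mathsf Nu=(d+1)u$.

Each $O_{ab}$ and each $O_{ab}^\dagger$ maps $\mathcal H_k$ into $\mathcal H_{k+1}$. Hence $O$ is block tridiagonal with respect to the eigenspaces of $I\otimes\mathsf N$. It follows that
$$O(\theta)=(I\otimes e^{i\theta\mathsf N})\,O\,(I\otimes e^{-i\theta\mathsf N})\in\mathcal C$$
is a trigonometric polynomial of degree at most one, with norm at most one. Bernstein's inequality, applied to its matrix elements, gives $\|O(\theta)-O\|\le|\theta|$.

On the other hand,
$$\langle u,F(O(\theta))v\rangle=\langle u,e^{i\theta\mathsf N}F(O)e^{-i\theta\mathsf N}v\rangle=e^{i(d+1)\theta}e_O .$$
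At $\theta=\pi/(d+1)$, this equals $-e_O$. Therefore $2e_O\le\omega_F(\pi/(d+1))$, and Step 1 gives the inequality.

For optimality, take $F(U)=U^{d+1}$ on all unitaries. Scalar inputs show that $E_d(F)=1$, while $\omega_F\le2$. ∎

### 6.2 The inverse theorem

*Proof of Corollary 1.4.* The first inequality follows from Theorems 1.1 and 1.3 and Lemma 3.2.

For the second, let $p\in\mathcal P_d$, and write $\|p\|$ for its supremum norm on the class. Two tuples of unitaries satisfy $O'=e^{iH}O$ for a block-diagonal Hermitian $H$ with $\|H\|\le\frac\pi2\|O-O'\|$. The function $s\mapsto p(e^{isH}O)$ is entire of exponential type at most $d\|H\|$. It is bounded by $\|p\|$ on the real line. Bernstein's inequality gives
$$\|p(O)-p(O')\|\le\tfrac\pi2\,d\,\|p\|\,\|O-O'\|. \tag{5}$$

Let $p_j$ be a best approximation of degree at most $2^j-1$, and choose $J$ with $2^J\le T<2^{J+1}$. Write
$$F=p_0+\sum_{j=1}^J(p_j-p_{j-1})+(F-p_J).$$
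Applying (5) to each difference, and using that $E_d$ decreases, we get
$$\omega_F(1/T)\le2E_{2^J-1}(F)+\frac\pi T\sum_{j=1}^J2^jE_{2^{j-1}-1}(F)\le\frac CT\sum_{d<T}E_d(F).$$
Theorem 1.1 now gives the second inequality.

For one matrix, apply this to $F(U)=f(\operatorname{Re}U)$. Its modulus is $\Omega_f$. Its best approximations are those of the even function $f(\cos\theta)$ by trigonometric polynomials, so $E_d(F)=E_d(f)$. ∎

## 7 Applications

*Proof of Corollary 1.5.* The values of $E_d(f)$ are classical; see [Tim63] and [SV14, Theorem 3.3]. In every row except $|x|$, Corollary 1.4 gives the upper bound.

In these rows, pairs of scalars $U=e^{i\theta}$ give the matching lower bound on $\Omega_f$. Take $\theta$ near $\pi/2$ in the first two rows and near $\pi/3$ in the fourth. In the last row, $\cos^n\theta$ has slope of magnitude $\Omega(\sqrt n)$ on $[\frac1{2\sqrt n},\frac1{\sqrt n}]$.

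For $|x|$, we use a theorem of Aleksandrov and Peller [AP11, Section 6]. For $0<\delta\le a$, the supremum of $\big\||A|-|B|\big\|$ over self-adjoint operators with $\|A\|,\|B\|\le a$ and $\|A-B\|\le\delta$ is
$$\Theta\big(\delta\log(2+\log(a/\delta))\big).$$
Matrices give the same supremum, by compression to increasing finite-dimensional subspaces.

The case $a=1$ bounds $\Omega_f$ from above. For the lower bound, take $a=1/2$ and $U=\kappa(A)$, where
$$\kappa(x)=x+i\sqrt{1-x^2}.$$
The power series of $\kappa$ gives, for Hermitian $A,B$ of norm at most $1/2$ and any matrix $G$,
$$\|\kappa(A)-\kappa(B)\|\le2\|A-B\|,\qquad\|[\kappa(A),G]\|\le2\|[A,G]\|. \tag{6}$$
Hence $\Omega_f(\delta)=\Theta(\delta\log\log\delta^{-1})$ for small $\delta$. ∎

Two purified queries give a block-encoding of $\rho$ that is itself Hermitian [LC19]. Also $\operatorname{tr}(\rho^q)$ is the expectation of $|\rho|^{q-1}$ in the purification. So the first row of the table gives $O(\varepsilon^{-1/(q-1)})$ queries for the Tsallis entropy of any fixed order $1<q<2$.

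**Lemma 7.1.** *For $t=1,\dots,n$, let $R_t,R'_t$ be Hermitian unitaries that block-encode positive semidefinite matrices $A_t,A'_t$. If $\|R_t-R_t'\|\le\delta$ for all $t$, then*
$$\|A_1\cdots A_n-A_1'\cdots A_n'\|\le\sqrt{2n}\,\delta.$$

*Proof.* For unit vectors $a,b$, put $a_t=A_{t-1}\cdots A_1a$ and $b_t=A'_{t+1}\cdots A'_nb$. The matrix element of the difference between $a$ and $b$ is $\sum_t\langle a_t,(A_t-A'_t)b_t\rangle$. Since $R_t^2=R_t'^2=I$,
$$2(R_t-R'_t)=(I-R_t)(R_t-R'_t)+(R_t-R'_t)(I-R'_t).$$
Since $A_t^2\le A_t$,
$$\|(I-R_t)|0\rangle a_t\|^2=2\langle a_t,(I-A_t)a_t\rangle\le2(\|a_t\|^2-\|a_{t+1}\|^2).$$
These quantities sum to at most $2$, and so do the corresponding ones for $R'_t$ and $b_t$. Cauchy–Schwarz bounds the matrix element by $\frac\delta2\cdot2\sqrt{2n}$. ∎

*Proof of Corollary 1.6.* For $t<q$, put $A_t=\mathcal O_1^\dagger(\rho_{t+1}\otimes I)\mathcal O_1$. Then
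$$\langle0|A_1\cdots A_{q-1}|0\rangle=\operatorname{tr}(\rho_1\cdots\rho_q).$$
A constant number of queries implements $\sum_t|t\rangle\langle t|\otimes R_t$, where $R_t$ is a Hermitian block-encoding of $A_t$.

The oracles in Lemma 7.1 form a free class. Theorem 1.1, applied to the real and imaginary parts of the product, gives $O(\sqrt q/\varepsilon)$ queries. The lower bound already holds for equal states [Wan25, Section 5.2]. ∎

*Proof of Corollary 1.7.* Let $\mathcal K=\mathbb C^N$ hold the state, let $\mathcal H$ be the purifying register, and let $\mathcal C$ contain all unitaries. For a basis $\{M_j\}$ of Hermitian matrices on $\mathcal K$, put
$$F_j(O)=\langle0|_{\mathcal K}O^\dagger(M_j\otimes I)O|0\rangle_{\mathcal K}.$$
These are free functions, and $\mu(O,\psi)$ lists the coordinates of the prepared state.

By Uhlmann's theorem, $\delta^*\ge b$. Conversely, two optimal purifications have a nonnegative inner product. They are therefore related by a plane rotation whose distance from $I$ equals their distance. Hence $\delta^*=b$, and Theorem 4.1 applies. ∎

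## A Proof of Lemma 3.4

Fix probability distributions $p$ on $\mathcal X$ and $q$ on $\mathcal Y$ with full support. By hypothesis, the linear functional
$$\Gamma\circ\Delta\mapsto\sum_{x,y}\sqrt{p_xq_y}\,\Gamma_{xy}$$
is well defined and has norm at most $L$. Extend it by Hahn–Banach, represent it as in Section 6.1, and divide the resulting block vectors by $\sqrt{p_x}$ and $\sqrt{q_y}$. Writing $O_z$ for $O_z\otimes I$, we get vectors $a_x,b_y$ with
$$\langle a_x,(O_x-O_y)b_y\rangle=1,\qquad \mathbb E_p\|a_x\|^2\le L,\qquad\mathbb E_q\|b_y\|^2\le L.$$

Put
$$R_z=\begin{pmatrix}0&O_z^\dagger\\O_z&0\end{pmatrix},\qquad \alpha_x=\begin{pmatrix}O_x^\dagger a_x\\-a_x\end{pmatrix},\qquad \beta_y=\begin{pmatrix}b_y\\O_yb_y\end{pmatrix}.$$
Then $R_x\alpha_x=-\alpha_x$, $R_y\beta_y=\beta_y$ and $\langle\alpha_x,\beta_y\rangle=1$.

Let $W$ be the reflection that fixes the span of the vectors $1\oplus\beta_y$ and negates its orthogonal complement. Each $1\oplus(-\alpha_x)$ lies in that complement. So the two-query unitary $S_z=W(1\oplus R_z)$ satisfies
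$$S_y(1\oplus\beta_y)=1\oplus\beta_y,\qquad S_x(1\oplus\alpha_x)=(-1)\oplus\alpha_x.$$

Apply a Hadamard test to the circuit of Lemma 3.3. It reads the sign with error probability at most $2\|a_x\|^2/n$ on input $x$, and at most $2\|b_y\|^2/n$ on input $y$. For $n=\lceil10L\rceil$, the average error is at most $1/5$ on each side.

This holds for every $p$ and $q$ of full support. The error vectors of randomized $2n$-query algorithms form a convex set. The minimax theorem therefore gives one algorithm with error at most $1/4$ on every input. ∎

## B A Gate-Efficient Estimator for One Matrix

We prove the last assertion of Theorem 1.2. By (4), it suffices to estimate $\langle\psi|h(U)|\psi\rangle$, where $h(z)=f(\operatorname{Re}z)$ and $\psi$ is prepared with $O(m)$ gates.

Put $\sigma=\Omega_f(1/T)$ and $M=\Omega_f(2)\le2T\sigma$. After subtracting a constant, $|h|\le M$. We aim for error $\varepsilon=C_1\sigma$, where $C_1$ is a large constant. If $\varepsilon\ge M$, output $0$. So assume $\varepsilon<M$, which implies $T>C_1/2$.

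Let $\Lambda$ be the set of $T$th roots of unity. Until Step 4, assume that $U$ has spectrum in $\Lambda$.

**Step 1: A commutator bound.** For a unitary $V$ and a matrix $G$ with $\|G\|\le1/2$, we claim that
$$\|[h(V),G]\|\le\Omega_f(2\|[V,G]\|). \tag{7}$$
Replace $G$ by $\begin{pmatrix}0&G\\G^\dagger&0\end{pmatrix}$ and $V$ by $V\oplus V$. This changes neither commutator norm, so we may assume that $G$ is Hermitian.

The unitary $W=\kappa(G)$ satisfies $\|WVW^\dagger-V\|\le2\|[V,G]\|$ by (6). Hence $\|[h(V),W]\|\le\Omega_f(2\|[V,G]\|)$. Since $G=\operatorname{Re}W$, (7) follows.

**Step 2: A factorization.** Let $k=\kappa(h/(2M))$. Then $|k|=1$ and $\operatorname{Re}k=h/(2M)$.

Take $V=\operatorname{diag}(\Lambda)$ and any matrix $B$ with $\|B\|\le1$. Put $G_{zz'}=B_{zz'}/(z-z')$ off the diagonal, and $G_{zz}=0$. The matrix with off-diagonal entries $1/(z-z')$ has rows of Euclidean norm $\sqrt{(T^2-1)/12}$. Thus $\|G\|\le T/2$. Also $[V,G]$ is the off-diagonal part of $B$, so it has norm at most $2$.

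Apply (7) to $G/T$, and then use Lemma 3.2 and (6). This gives
$$\|[k(V),G]\|\le\gamma:=4T\sigma/M.$$
So the matrix $(k(z)-k(z'))/(z-z')$, with zero diagonal, has Schur multiplier norm at most $\gamma$. Multiplying its rows by the phases $z\overline{k(z)}$ gives the Hermitian matrix
$$Q_{zz'}=\frac{1-\overline{k(z)}k(z')}{1-\bar zz'},\qquad Q_{zz}=0.$$

A matrix of Schur multiplier norm at most $\gamma$ can be written as $\langle a_z,b_{z'}\rangle$ with $\|a_z\|^2,\|b_{z'}\|^2\le\gamma$ (cf. [Pau02, Chapter 8]). We may take these vectors in dimension at most $2T$. Put $c_z^\pm=(a_z\pm b_z)/2$. Since $Q$ is Hermitian,
$$1-\overline{k(z)}k(z')=(1-\bar zz')\big(\langle c_z^+,c_{z'}^+\rangle-\langle c_z^-,c_{z'}^-\rangle\big)\qquad(z,z'\in\Lambda).$$

This identity says that the vectors $1\oplus zc_z^+\oplus c_z^-$ and the vectors $k(z)\oplus c_z^+\oplus zc_z^-$ have the same Gram matrix. So one unitary $W_k$, of dimension $O(T)$, maps the former to the latter. With $c_z=c_z^+\oplus zc_z^-$, this reads
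$$W_k\,(1\oplus z\oplus\bar z)\,(1\oplus c_z)=k(z)\oplus c_z,\qquad\|c_z\|^2\le\gamma.$$

Decompose into eigenspaces of $U$. The operator $(W_k\otimes I)(I\oplus U\oplus U^\dagger)$ then implements $k(U)$ on any unit vector, with a catalyst of squared norm at most $\gamma$. The same construction works for $\bar k$ and for controlled calls.

**Step 3: Composition.** A Hadamard test with amplitude estimation estimates $\langle\psi|h(U)|\psi\rangle$ to error $\varepsilon$ with probability $0.9$. It makes $K=O(M/\varepsilon)=O(T)$ calls to $k(U)^{\pm1}$.

Give each call its own catalyst space, and take the direct sum of these spaces. Let $S$ first apply $U\oplus U^\dagger$ on all of them at once. Then let it run the estimation circuit, with each call replaced by $W_k$ or $W_{\bar k}$ acting together with that call's catalyst space.

The unitary $S$ makes two queries to $U$ and uses $m\cdot\operatorname{poly}(T)$ gates. It implements the estimation circuit with a catalyst of squared norm at most $K\gamma=O(T/C_1)$. By Lemma 3.3, $O(T/C_1)$ calls to $S$ reproduce the final state to within $0.1$. For large $C_1$, this is at most $T/100$ queries to $U$.

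**Step 4: Rounding.** For general $U$, round its eigenvalues to $\Lambda$, in the analysis only. This changes $U$ by at most $\pi/T$. The output distribution therefore changes by at most $\pi/100$, and the target value by at most $\pi\sigma$.

The estimator thus has error $O(\Omega_f(1/T))$ with probability greater than $2/3$. It uses at most $T$ queries to the block-encoding and $m\cdot\operatorname{poly}(T)$ gates. ∎
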